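# Adaptive Client Sampling with Inactive Clients: The Minimax Cost of Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive client samplers for federated learning use bandit feedback to learn a distribution that reduces the variance of the aggregated update. For rounds in which some clients are inactive, Zhao et al. (2025) proposed rescaling the learned distribution to the active set, and left the regret of this scheme open. We determine the best rate it can achieve with any online learner. For every family of possible active sets, the minimax regret of rescaled samplers over $T$ rounds is $\Theta(T^{(h+1)/(h+2)})$, where $h$ is an integer that we call the height of the family. If up to $d$ clients may be inactive, then $h=d+1$. Thus one dropout raises the rate from $T^{2/3}$ to $T^{3/4}$, and for large $h$ the regret stays linear for exponentially many rounds. This loss is avoidable. With $M$ clients, a sampler that looks at the active set first has normalized regret $\tilde O(M^{1/3}T^{2/3})$ under arbitrary availability, which is optimal in the worst case up to a logarithmic factor.

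**Keywords:** federated learning, client sampling, client availability, minimax regret, improper learning

## 1 Introduction

In federated learning (FL), a server trains a model on data that stay on phones and other devices (McMahan et al., 2017). A device can take part only when it is idle and connected, and the server can contact only a few such devices at a time. The server therefore samples from a population that changes from round to round.

Suppose that there are $M$ clients with weights $\lambda_m$, and that the set $I^t\subseteq[M]$ is active in round $t$. The server draws a multiset $S^t$ of $K$ clients independently from a distribution $p^t$ on $I^t$. From their local updates $g^t_m$, it estimates $J^t=\sum_{m\in I^t}\lambda_mg^t_m$ by
$$
g^t=\frac1K\sum_{m\in S^t}\frac{\lambda_m}{p^t_m}g^t_m .
$$
This estimate is unbiased. With $a^t_m=\lambda_m^2\|g^t_m\|_2^2$, its variance is
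$$
\frac1K\Big(\sum_{m\in I^t}\frac{a^t_m}{p^t_m}-\|J^t\|_2^2\Big).\tag{1}
$$

Zhao et al. (2025) minimize (1) by online mirror descent when all clients are active. For inactive clients, their Appendix D.2 proposes to learn one distribution over $[M]$ and rescale it to $I^t$. They note that the regret may need to be redefined, and leave the analysis open. We measure regret against the best fixed distribution, rescaled in the same way, and ask how well this design can do with any learner.

Three clients show the difficulty. Let the active set be $\{1,2,3\}$ or $\{2,3\}$ at random, and let its first member carry almost all of the update. To lose at most $\epsilon$ per round, a single distribution needs $p_2\lesssim\epsilon p_1$ and $p_3\lesssim\epsilon p_2$. Client 3 then has probability about $\epsilon^2$ in the larger set, so a large update from it costs $\epsilon^{-2}$. The server can afford to explore in only an $\epsilon$ fraction of rounds, so about $1/\epsilon$ such updates can go unnoticed. Balancing $\epsilon T$ against $\epsilon^{-3}$ suggests regret $T^{3/4}$.

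We prove that chains of this kind determine the minimax rate for every family of active sets (Theorems 4 and 5). Some cases are listed below.

| Possible active sets | Height $h$ | Minimax regret of rescaled samplers |
|---|---|---|
| All clients always active | $1$ | $\Theta(T^{2/3})$ |
| At most one client inactive, $M\ge3$ | $2$ | $\Theta(T^{3/4})$ |
| At most $d\le M-2$ clients inactive | $d+1$ | $\Theta(T^{(d+2)/(d+3)})$ |
| $s$ consecutive clients on a ring | $M-s+1$ | $\Theta(T^{1-1/(M-s+3)})$ |

We also give one sampler that has regret $\tilde O(T^{2/3})$ for all families (Theorem 7). Thus the comparator is a rescaled distribution, but a server that competes with it optimally cannot in general be restricted to rescaling.

### 1.1 Notation

We write $[M]=\{1,\dots,M\}$ and $\mathbb R^M_{++}=(0,\infty)^M$. For a vector $q$ that is positive on $I$ and $m\in I$, let $q(m|I)=q_m/\sum_{i\in I}q_i$. Vectors used in this way need not be normalized. For a pair $\omega=(i,m)$, let $r_\omega(q)=q_i/q_m$. Logarithms are natural. In $\Theta(\cdot)$, everything except $T$ is fixed, and $\tilde O(\cdot)$ hides logarithms.

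### 1.2 Organization of the Paper

Section 2 reviews related work. Section 3 defines the problem and the height. Section 4 treats rescaled samplers, Section 5 gives the better sampler, and Section 6 concludes. Full proofs are in the appendices.

## 2 Related Work

Our results connect online variance reduction, learning with unavailable actions, and improper learning.

Namkoong et al. (2017) and Salehi et al. (2017) learned sampling distributions with bandit algorithms. Borsos et al. (2018) competed with the whole simplex and obtained normalized regret $O(M^{1/3}T^{2/3})$, or $O(\sqrt T)$ with full feedback. Our Algorithm 1 uses a pairwise version of their regularizer. El Hanchi and Stephens (2020) and Zhao et al. (2025) studied dynamic regret, and Zeng et al. (2023) improved the dependence on $K$ under independent sampling. The main results of these papers assume that every client can be sampled. For inactive clients, Chen et al. (2020, Appendix E) sketched optimal sampling under a known availability law, and Ribero et al. (2022) optimized long-run participation rates under Markov availability. We know of no earlier regret bound, upper or lower, for the variance (1) under adversarial availability.

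In sleeping bandits, the available actions vary and the comparator is a ranking (Kleinberg et al., 2010). When both availability and losses are adversarial, an efficient no-regret algorithm would learn DNF formulas (Kanade and Steinke, 2014). Our comparators include rankings as limits, but our loss is convex in the logarithms of the weights. Its difficulty is that it is unbounded.

A rescaled sampler is a proper learner, since it picks a member of the comparator class before seeing the context. In logistic regression, Hazan et al. (2014) proved lower bounds for proper learners. Foster et al. (2018) bypassed them with a smoothed form of the aggregating algorithm of Vovk (1995). Our Algorithm 2 follows their design, with a different loss and bandit feedback. In our separation, the exponent for proper learners is determined for every family of contexts and can be arbitrarily close to one.

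## 3 Adaptive Client Sampling with Inactive Clients

### 3.1 The Online Learning Problem

Fix a family $\mathcal I$ of nonempty subsets of $[M]$, and let $s=\max_{I\in\mathcal I}|I|\ge2$. In round $t$, the environment chooses $I^t\in\mathcal I$ and $a^t\in[0,1]^M$, possibly at random and depending on earlier rounds. The server chooses a positive distribution $p^t$ on $I^t$, draws $S^t$, and observes $a^t_m$ for $m\in S^t$. The loss and the regret against $q\in\mathbb R^M_{++}$ are
$$
f_t(q)=\sum_{m\in I^t}\frac{a^t_m}{q(m|I^t)},\qquad 
\mathrm{Regret}_T(q)=\mathbb E\sum_{t=1}^T\big(f_t(p^t)-f_t(q)\big).
$$
By (1), the regret is $K$ times the excess cumulative variance. For feedback bounded by $A_{\max}$, multiplying our bounds by $A_{\max}/K$ gives the units of Zhao et al. (2025). Uniform sampling has loss at most $s^2$, and normalized regret means regret divided by $s^2$.

We compare two classes of randomized samplers.

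- A **rescaled sampler** chooses $\hat p^t\in\mathbb R^M_{++}$ from everything observed in earlier rounds, including the earlier active sets. It then sees $I^t$ and uses $p^t=\hat p^t(\cdot|I^t)$.
- An **availability-aware sampler** sees $I^t$ first and may choose any $p^t$.

Let $R^{\rm res}_T(\mathcal I)$ and $R^{\rm aw}_T(\mathcal I)$ be the minimax regrets of these classes, with the supremum taken over environments and comparators. The server knows $\mathcal I$ and $T$.

Zhao et al. (2025) contact all active clients when $|I^t|\le K$. This amounts to setting $a^t=0$ in those rounds, so it leaves our upper bounds unchanged. It also leaves our lower bounds unchanged whenever all sets in $\mathcal I$ have more than $K$ members.

We use fixed comparators because a total variation budget is no restriction here. Let $M=3$, $I^t=\{1,2\}$, and let $(a^t_1,a^t_2)$ be $(1,0)$ or $(0,1)$ with equal probability. Every sampler has expected loss at least 2 per round. A comparator sequence that puts total mass $\delta$ on $\{1,2\}$ can have loss arbitrarily close to 1, with $\ell_1$ variation at most $2\delta T$. Any positive budget therefore forces linear regret on some fixed sequence.

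### 3.2 The Height of a Family

Two clients are *co-active* if some set in $\mathcal I$ contains both. Let $E$ be the set of ordered co-active pairs $(i,m)$, with $i=m$ allowed.

**Definition 1.** Assign integer levels $z\in\mathbb Z^M$ to the clients, and let $z(I)=\max_{m\in I}z_m$. Two distinct clients are *linked* if some $I\in\mathcal I$ contains both, one has level $z(I)$, and the other has level at least $z(I)-1$. The *height* $h$ of $\mathcal I$ is the maximum of $z_u-z_v$ over all $z$ and all co-active $u,v$ joined by a path of links. We write $n$ for the least number of links in a path attaining this maximum.

Levels change by at most one along a link, so $1\le h\le n\le M-1$.

**Proposition 2.** *In each of the following cases, $n=h$.*

1. *If the sets in $\mathcal I$ are disjoint, then $h=1$.*
2. *If $\mathcal I$ consists of all sets that omit at most $d\le M-2$ clients, then $h=d+1$.*
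3. *If $\mathcal I$ consists of all windows of $s$ consecutive clients modulo $M$, then $h=M-s+1$.*
4. *If $\mathcal I$ is the edge set of a graph whose longest cycle has length $c$, then $h=c-1$. For a forest, $h=1$.*

**Proof.** See Appendix A.1. ∎

The height controls how unequal the weights of co-active clients must be in order to approximate an arbitrary comparator. The next lemma plays the role of the projection step in Section 5 of Zhao et al. (2025).

**Lemma 3.** *For every $q\in\mathbb R^M_{++}$ and $\epsilon\in(0,1]$, there is $q'\in\mathbb R^M_{++}$ such that, for all $I\in\mathcal I$ and $i,m\in I$,*
$$
\frac1{q'(m|I)}\le\frac{1+s\epsilon}{q(m|I)}\qquad\text{and}\qquad\frac{q'_i}{q'_m}\le\epsilon^{-h}.
$$

**Proof.** We keep the small gaps in $\log q$ and shrink the large ones. The admissible vectors form a polyhedron, and rounding its vertices gives level assignments as in Definition 1. See Appendix A.2. ∎

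## 4 Regret Analysis of Rescaled Samplers

### 4.1 Lower Bound

**Theorem 4.** *Fix a family $\mathcal I$ and a rescaled sampler.*

*(a) If $KT\ge16s^2$, there are a comparator $q$ and an environment with i.i.d. pairs $(I^t,a^t)$ such that*
$$
\mathrm{Regret}_T(q)\ge\frac{h^2}{44n^2}\cdot\frac{T}{(256s^4KT)^{1/(h+2)}}.
$$
*(b) If every $\hat p^t$ is a probability vector with entries at least $\alpha/M$, where $\alpha\in(0,1]$, there are a comparator $q$ and such an environment with*
$$
\mathrm{Regret}_T(q)\ge\frac{h^2}{6n^2}\Big(\frac\alpha M\Big)^{1/h}T.
$$

**Proof.** One environment forces the sampler to reproduce the ratio across each link of a path, which makes the last client very unlikely. A second environment adds rare large updates from that client. See Appendix A.3. ∎

Part (b) applies to the samplers of Zhao et al. (2025), which use the floor $\alpha/M$. When all clients are active, this floor costs $O(\alpha)$ per round. With inactive clients it costs at least order $\alpha^{1/h}$. Part (a) shows that changing the floor, the regularizer or the learner cannot restore the rate $T^{2/3}$ when $h\ge2$.

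The bound is also informative at finite horizons. For windows on a ring, it gives
$$
R^{\rm res}_T\ge T/88\qquad\text{whenever}\qquad16s^2\le KT\le2^{M-s-5}/s^4.\tag{2}
$$

### 4.2 Balancing Sampler

The loss is a nonnegative combination of the ratios $q_i/q_m$. Minimizing such a combination is the matrix balancing problem (Osborne, 1960), which is convex in $\log q$. We solve it on data collected in occasional uniform rounds.

> **Algorithm 1: Balancing Sampler**
>
> **Input:** exploration rate $\gamma\in(0,1]$. Set $C_\omega=1$ for all $\omega\in E$.
>
> For $t=1,\dots,T$:
> 1. Let $q^t$ minimize $\sum_{\omega\in E}C_\omega r_\omega(q)$.
> 2. With probability $\gamma$, *explore* by taking $\hat p^t$ uniform. Otherwise take $\hat p^t=q^t$.
> 3. Observe $I^t$ and draw $S^t$ from $\hat p^t(\cdot|I^t)$.
> 4. If exploring, let $m$ be the first client drawn, and add $a^t_m|I^t|/s$ to $C_{(i,m)}$ for every $i\in I^t$.

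The minimum in Step 1 is attained because $E$ is symmetric, so every ratio is bounded above and away from zero on a sublevel set.

**Theorem 5.** *Algorithm 1 with $\gamma=T^{-1/(h+2)}$ satisfies $\mathrm{Regret}_T(q)\le15M^7\,T^{(h+1)/(h+2)}$ for every environment and every $q$. Consequently, for every family,*
$$
R^{\rm res}_T(\mathcal I)=\Theta\big(T^{(h+1)/(h+2)}\big).
$$

**Proof.** Applying Lemma 3 to $q^t$ itself shows that $r_\omega(q^t)$ can be large only while $C_\omega$ is small. The stability terms are then summable, with no logarithmic loss. See Appendix A.4. ∎

Two variants show which features of the problem are responsible for the rate.

**Proposition 6.** *(a) If the server observes all of $a^t$ after round $t$, the minimax regret of rescaled samplers is $\Theta(T^{h/(h+1)})$.*

*(b) Suppose that the $I^t$ are identically distributed, that $I^t$ is independent of $a^t$ and the past jointly, and that the probabilities $\pi_m=\mathbb P(m\in I^t)>0$ are known. Then a rescaled sampler with bandit feedback has regret $O(T^{2/3})$.*

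**Proof.** See Appendix A.5. ∎

By part (b), rescaling keeps the usual rate when availability is stationary and unrelated to the updates. In the environments of Theorem 4, the size of a client's update depends on who else is active.

## 5 Availability-Aware Sampler

We now rescale each comparator first, average the results, and impose the floor on the active set. For $\theta\in\mathbb R^M$, write $q_\theta=(e^{\theta_1},\dots,e^{\theta_M})$. We use the importance-weighted loss estimate of Zhao et al. (2025), restricted to $I^t$:
$$
\hat f_t(q)=\frac1K\sum_{m\in S^t}\frac{a^t_m}{p^t_m\,q(m|I^t)}.
$$

> **Algorithm 2: Availability-Aware Sampler**
>
> **Input:** $\alpha\in(0,1/2]$. Set $\eta=\alpha\min\{1,K\alpha\}/(2s^2)$. Let $\nu_1$ be uniform on $[0,M\log(M/\alpha)]^M$.
>
> For $t=1,\dots,T$:
> 1. Observe $I^t$ and compute $\bar p_m=\mathbb E_{\theta\sim\nu_t}\,q_\theta(m|I^t)$ for $m\in I^t$.
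> 2. Draw $S^t$ from $p^t_m=(1-\alpha)\bar p_m+\alpha/|I^t|$.
> 3. Set $\nu_{t+1}(\theta)\propto\nu_t(\theta)\exp(-\eta\hat f_t(q_\theta))$.

**Theorem 7.** *Let $\Lambda=M\log(MT)$ and $\alpha=\max\{(\Lambda/(KT))^{1/3},(\Lambda/T)^{1/2}\}$. Run Algorithm 2 if $\alpha\le1/2$, and sample uniformly otherwise. For every family, environment and comparator,*
$$
\mathrm{Regret}_T(q)\le21s^2\max\big\{(\Lambda/K)^{1/3}T^{2/3},\ \sqrt{\Lambda T}\big\}.
$$

**Proof.** We establish a mixability inequality after averaging over the $K$ draws, which lets $\eta$ grow with $K$. The range of $\theta$ enters only through its logarithm. See Appendix A.6. ∎

Each $\nu_t$ is log-concave. As in Foster et al. (2018), Step 1 can therefore be approximated by log-concave sampling (Lovász and Vempala, 2006). Appendix A.6 shows that additive accuracy $\alpha/s$ suffices.

A standard two-point argument shows that Theorem 7 is nearly tight.

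**Proposition 8.** *If $\mathcal I$ contains $\lfloor M/s\rfloor$ disjoint sets of size $s$ and $KT\ge M$, then $R^{\rm aw}_T(\mathcal I)\ge s^2(M/K)^{1/3}T^{2/3}/192$.*

**Proof.** See Appendix A.7. ∎

The condition on $\mathcal I$ holds in every row of the table in Section 1. For $T\ge K^2\Lambda$, the two bounds differ by a factor $O(\log^{1/3}(MT))$.

On a ring with fixed $s$ and $K$, Algorithm 2 brings the average regret below $1/100$ within $O(M\log M)$ rounds. By (2), every rescaled sampler needs $2^{\Omega(M)}$ rounds. Moreover, when $h\ge3$, Algorithm 2 with bandit feedback has a better rate than any rescaled sampler with full feedback.

## 6 Conclusion

We determined the minimax rate in $T$ of rescaled client samplers for every family of active sets. It exceeds $T^{2/3}$ exactly when the height is at least two. An availability-aware sampler removes the dependence on the height.

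Some gaps remain. The constants in Theorems 4 and 5 differ by factors polynomial in $M$ and $K$, and we do not know whether the logarithm in Theorem 7 is needed. Our lower bounds concern cumulative variance. They are not lower bounds on the optimization error for a fixed smooth objective.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 2

Take $z,u,v$ and a path attaining the height. The path visits every level from $z_v$ to $z_u$ and has a link between levels $z_v+1$ and $z_v$. The set providing this link has top level $z_v+1$, so it omits at least $h-1$ clients. Hence $h\le M+1-\min_{I\in\mathcal I}|I|$, which gives the upper bounds in cases 2 and 3.

For the matching paths, let $z_m=-m$. In case 2, the set $\{k,\dots,M\}$ links $k$ to $k+1$ for $k\le d+1$, and clients $1$ and $d+2$ are co-active. In case 3, the window starting at $k$ links $k$ to $k+1$ for $k\le M-s+1$. The window $\{M-s+2,\dots,M,1\}$ contains both ends.

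In case 1, a path stays in one set and within one level of its top. In case 4, a simple path with at least two links closes into a cycle with the edge $uv$. Conversely, levels that decrease by one along a longest cycle give a path of $c-1$ links. ∎

### A.2 Proof of Lemma 3

For $\epsilon=1$, take $q'$ uniform. Otherwise write $q_m=\epsilon^{-x_m}$. For each $I\in\mathcal I$, fix a maximizer $w(I)$ of $x$ on $I$, and draw an arc $(w(I),j)$ to every other $j\in I$. Call an arc $(w,j)$ *short* if $x_w-x_j\le1$, and *long* otherwise. Choose one root in each connected component of the underlying graph. Co-active clients lie in the same component.

Let $Q$ be the polyhedron of vectors $y$ that agree with $x$ at the roots and satisfy
$$
y_w-y_j=x_w-x_j\ \text{ on short arcs},\qquad y_w-y_j\ge1\ \text{ on long arcs}.
$$
It contains $x$ and contains no line. For every $y\in Q$, the client $w(I)$ maximizes $y$ on $I$.

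A nonempty polyhedron without lines is the sum of the convex hull of its vertices and its recession cone (Schrijver, 1986, Chapter 8). Write $x=y+\xi$ accordingly. A recession direction has $\xi_w-\xi_j\ge0$ on every arc, so
$$
y_w-y_j\le x_w-x_j\quad\text{on every arc}.\tag{3}
$$

Let $y^\circ$ be a vertex, and call an arc *tight* if $y^\circ_w-y^\circ_j\le1$. The tight arcs connect each component. Otherwise some connected class of the tight graph would have no root, and we could shift that class slightly in either direction within $Q$.

For $U$ uniform on $[0,1)$, set $z_m=\lfloor y^\circ_m+U\rfloor$. Each $w(I)$ has level $z(I)$, and each tight arc is a link. Hence $z_i-z_m\le h$ for all co-active $i,m$. Taking expectations gives $y^\circ_i-y^\circ_m\le h$, and by convexity the same holds for $y$.

Set $q'_m=\epsilon^{-y_m}$. The second claim follows. For the first, let $w=w(I)$ and write
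$$
\frac1{q'(m|I)}=\epsilon^{-(y_w-y_m)}\sum_{j\in I}\epsilon^{\,y_w-y_j}.
$$
By (3), the first factor is at most its value at $x$. In the sum, short arcs contribute the same terms as at $x$, and each long arc contributes at most $\epsilon$. The sum at $x$ is at least one, so it grows by a factor of at most $1+s\epsilon$. ∎

### A.3 Proof of Theorem 4

Fix $z$ and a path $u=u_0,\dots,u_n=v$ attaining the height. Let $I_k$ provide the $k$-th link, and let $I_0$ contain $u$ and $v$. Put $\kappa=h^2/n^2$. For a parameter $\tau\in(0,1]$, let $\epsilon=\tau/e$ and
$$
b_{k,m}=\epsilon^{\,z(I_k)-z_m},\qquad m\in I_k .
$$
Note that $b_{0,v}\le\epsilon<1/2$.

**Environment 0.** In each round, independently draw $k=0$ with probability $1/2$, and otherwise draw $k$ uniformly from $[n]$. Set $I^t=I_k$ and $a^t_m=b_{k,m}^2$ on $I_k$, with $a^t_m=0$ elsewhere.

For $p\in\mathbb R^M_{++}$, let $\delta_m=\log(p_m\epsilon^{z_m})$. On $I_k$ we have $p_i/p_m=e^{\delta_i-\delta_m}b_{k,i}/b_{k,m}$. Symmetrizing in $i$ and $m$, the expected loss of $p$ is $f^\star+X(p)$, where
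$$
f^\star=\mathbb E_k\Big(\sum_{m\in I_k}b_{k,m}\Big)^2\le s^2,\qquad
X(p)=\mathbb E_k\sum_{i,m\in I_k}b_{k,i}b_{k,m}\big(\cosh(\delta_i-\delta_m)-1\big).
$$
The comparator $q^\star_m=\epsilon^{-z_m}$ has $X(q^\star)=0$. Since $\hat p^t$ is independent of the current draw of $k$, the regret against $q^\star$ is $R_0=\sum_t\mathbb E_0X(\hat p^t)$.

We need two consequences of a small $X(p)$. First, the two ends of the $k$-th link have $b_{k,u_{k-1}}b_{k,u_k}\ge\epsilon$. By $\cosh x-1\ge x^2/2$ and Cauchy–Schwarz,
$$
X(p)\ge\frac\epsilon{2n}\sum_{k=1}^n(\delta_{u_{k-1}}-\delta_{u_k})^2\ge\frac\epsilon{2n^2}(\delta_u-\delta_v)^2.
$$
Call $p$ *accurate* if $X(p)\le\kappa\epsilon/2$. An accurate $p$ has $|\delta_u-\delta_v|\le h$, so
$$
p(v|I_0)\le p_v/p_u\le(e\epsilon)^h=\tau^h.\tag{4}
$$
Second, let $w$ have the top level in $I_0$, so that $w\ne v$. Keeping only the pairs $(v,w)$ and $(w,v)$ for $k=0$ gives $X(p)\ge\frac12(p_v/p_w-2b_{0,v})$. Thus every $p$ satisfies
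$$
p(v|I_0)\le2X(p)+2\epsilon.\tag{5}
$$

**Part (b).** Take $\tau=(\alpha/M)^{1/h}$. Then $\hat p^t_v/\hat p^t_u>\alpha/M=\tau^h$, so by (4) no $\hat p^t$ is accurate. Hence $R_0\ge\kappa\tau T/(2e)\ge\kappa\tau T/6$.

**Part (a).** Take
$$
\tau=(256s^4KT)^{-1/(h+2)},\qquad\mu=\frac1{4K\epsilon T}.
$$
We have $\mu\le1$, because $KT\tau\ge((KT)^2/(256s^4))^{1/3}\ge1$. If $R_0>\kappa\epsilon T/16$, we are done, since $16e<44$. Otherwise, Markov's inequality and (5) give
$$
\sum_t\mathbb P_0(\hat p^t\text{ is not accurate})\le\frac T8,\qquad\sum_t\mathbb E_0\,\hat p^t(v|I_0)\le3\epsilon T.\tag{6}
$$

**Environment 1.** Mark each round independently with probability $\mu$. In a marked round with $k=0$, replace $a^t_v$ by 1. Everything else is as in Environment 0. The expected loss of $p$ is now
$$
f^\star+X(p)+\frac\mu2\cdot\frac{1-b_{0,v}^2}{p(v|I_0)}.\tag{7}
$$

Run the sampler in both environments with the same randomness. The runs agree until $v$ is drawn in a marked round with $k=0$. The marks are independent of the run in Environment 0. By (6), the runs therefore separate with probability at most $(\mu/2)K\cdot3\epsilon T=3/8$.

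It follows that the expected number of accurate rounds in Environment 1 is at least $T/2$. By (4), (7) and $1-b_{0,v}^2\ge3/4$, the sampler's expected total loss is at least
$$
Tf^\star+\tfrac3{16}\mu T\tau^{-h}.
$$

For the comparator, let $\epsilon'=(8s)^{1/h}\tau$. Since $\tau^h\le(256s^4)^{-1/3}\le1/(8s)$, we have $\epsilon'\le1$. Apply Lemma 3 to $q^\star$ with parameter $\epsilon'$. The resulting $q'$ has expected loss per round at most
$$
(1+s\epsilon')f^\star+\tfrac\mu2s(\epsilon')^{-h}\le f^\star+8s^4\tau+\tfrac1{16}\mu\tau^{-h}.
$$
Therefore
$$
\mathrm{Regret}_T(q')\ge\tfrac18\mu T\tau^{-h}-8s^4\tau T.\tag{8}
$$
The right side equals $8(e-1)s^4\tau T$, which exceeds the claimed bound. ∎

### A.4 Proof of Theorem 5

We start with a deterministic bound for full feedback.

**Proposition 9.** *Let $I^t\in\mathcal I$ and $c^t\in[0,1]^M$ be arbitrary. Define*
$$
\ell_t(q)=\sum_{m\in I^t}\frac{c^t_m}{q(m|I^t)},\qquad F_t=\sum_{\omega\in E}r_\omega+\sum_{k\le t}\ell_k .
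$$
*Let $q^t$ minimize $F_{t-1}$, and put $W=F_T(1,\dots,1)$ and $\rho=h/(h+1)$. Then, for every $q$,*
$$
\sum_{t}\big(\ell_t(q^t)-\ell_t(q)\big)\le7M^4W^\rho.
$$

**Proof.** Write $F_t=\sum_\omega C^t_\omega r_\omega$. The increments $\Delta^t_\omega=C^t_\omega-C^{t-1}_\omega$ lie in $[0,1]$. Both $C^t_\omega$ and $\min F_t$ are at most $W$.

We first bound the ratios at $q^t$. Fix $t$ and $\omega=(i,m)$, and let $C=C^{t-1}_\omega$. Split $F_{t-1}=G+H$, where $G$ consists of $F_0$ and the terms $c^k_m/q(m|I^k)$ with $k<t$ and $i,m\in I^k$. The coefficients of these terms sum to $C-1$. Let $q'$ be given by Lemma 3 applied to $q^t$. Then
$$
G(q^t)\ge C\,r_\omega(q^t),\qquad G(q')\le M^2C\epsilon^{-h},\qquad H(q')\le H(q^t)+s\epsilon W.
$$
Since $F_{t-1}(q^t)\le F_{t-1}(q')$, we get $r_\omega(q^t)\le M^2\epsilon^{-h}+s\epsilon W/C$. Choosing $\epsilon=(C/W)^{1/(h+1)}$ gives
$$
r_\omega(q^t)\le2M^2\big(W/C^{t-1}_\omega\big)^\rho.\tag{9}
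$$

Any sequence $C^t$ with $C^0=1$ and increments $\Delta^t\in[0,1]$ has $C^t\le2C^{t-1}$, so
$$
\sum_t\Delta^t(C^{t-1})^{-3/2}\le2^{3/2}\int_1^\infty x^{-3/2}\,dx\le6.\tag{10}
$$
Sum Lemma 10 over $t$, and use (9), (10) and $\rho\ge1/2$:
$$
\sum_t\ell_t(q^t)\le\min F_T+\sum_{\omega,t}\frac{r_\omega(q^t)\Delta^t_\omega}{2C^{t-1}_\omega}\le\min F_T+6M^4W^\rho.
$$

If $\sum_t\ell_t(q)\ge W$, we are done, since $\min F_T\le W$. Otherwise, apply Lemma 3 to $q$ with $\epsilon=W^{-1/(h+1)}$. This gives
$$
\min F_T\le\sum_t\ell_t(q)+s\epsilon W+M^2\epsilon^{-h}\le\sum_t\ell_t(q)+2M^2W^\rho.
$$
Since $2M^2\le M^4$, the claim follows. ∎

**Proof of Theorem 5.** Let $c^t_m=a^t_m|I^t|/s$ if round $t$ explores and $m$ is drawn first, and let $c^t_m=0$ otherwise. The iterates of Algorithm 1 are then those of Proposition 9. Given the past and $(I^t,a^t)$, the function $\ell_t$ has mean $(\gamma/s)f_t$, and the sampler's expected loss is at most $\gamma s^2+f_t(q^t)$. Also $\mathbb EW\le M^2+s\gamma T\le2M^2\gamma T$. By Jensen's inequality,
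$$
\mathrm{Regret}_T(q)\le\gamma s^2T+\frac s\gamma\cdot14M^6(\gamma T)^\rho.
$$
Both $\gamma T$ and $(\gamma T)^\rho/\gamma$ equal $T^{(h+1)/(h+2)}$, which gives the upper bound. Theorem 4(a) gives the matching lower bound. ∎

### A.5 Proof of Proposition 6

**Part (a).** For the upper bound, use Proposition 9 with $c^t=a^t$ and $W\le M^2+s^2T$.

For the lower bound, follow Appendix A.3 with $\tau=(256s^4T)^{-1/(h+1)}$ and $\mu=1/(2T)$. The runs now separate at the first marked round with $k=0$, which occurs with probability at most $1/4$. We still have $\tau^h\le1/(8s)$. Hence either $R_0>\kappa\epsilon T/16$, or (8) holds with right side $8s^4\tau T$.

**Part (b).** Let $\pi_{im}=\mathbb P(i,m\in I^t)$ and $\pi_\star=\min_m\pi_m$. Explore with probability $\gamma$ as in Algorithm 1. When $m$ is drawn first in an exploring round, set $c^t_m=a^t_m|I^t|\pi_\star/(s\pi_m)$. All other $c^t_m$ are zero. Let $B^t_m=1+\sum_{k\le t}c^k_m$, and use $q^t_m=\sqrt{B^{t-1}_m}$ when not exploring.

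Put $\ell_t(q)=\sum_{i,m}\pi_{im}c^t_mq_i/q_m$. Given the past and $a^t$, the mean of $\ell_t$ is $\gamma\pi_\star/s$ times the mean of $f_t$. For any $B\ge0$, pairing $(i,m)$ with $(m,i)$ gives
$$
\sum_{i,m}\pi_{im}B_mq_i/q_m\ge\sum_{i,m}\pi_{im}\sqrt{B_iB_m},
$$
with equality at $q=\sqrt B$ when $B>0$. So Lemma 10 applies to $q^t$, with coefficients $\pi_{im}B^{t-1}_m$ on the pairs with $\pi_{im}>0$. If $N$ rounds explore, that lemma and (10) give
$$
\sum_t\big(\ell_t(q^t)-\ell_t(q)\big)\le3M^2\sqrt{1+N}+\sum_{i,m}\Big(\sqrt{B^T_iB^T_m}-\sqrt{(B^T_i-1)(B^T_m-1)}\Big)\le5M^2\sqrt{1+N}.
$$
The regret is thus at most $\gamma s^2T+5M^2s\sqrt{1+\gamma T}/(\gamma\pi_\star)$. Take $\gamma=T^{-1/3}$. ∎

### A.6 Proof of Theorem 7

The claimed bound equals $21\alpha s^2T$, so it is trivial if $\alpha>1/2$. Assume $\alpha\le1/2$, and let
$$
Y_t(\theta)=\eta\big[(1-\alpha)\hat f_t(p^t)-\hat f_t(q_\theta)\big].
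$$

**One round.** Condition on everything before the draw of $S^t$, and omit $t$. We use only that
$$
p_m\ge\alpha/s\qquad\text{and}\qquad p_m\ge(1-\alpha)\,\mathbb E_\nu q_\theta(m|I).\tag{11}
$$
Define
$$
x_m=\frac{(1-\alpha)q_\theta(m|I)}{p_m},\qquad w_m=\frac{\eta(1-\alpha)a_m}{Kp_m^2},\qquad\beta_m=2Kp_mw_m .
$$
By (11) and the choice of $\eta$, we have $\mathbb E_\nu x_m\le1$, $w_m\le1/2$ and $\sum_m\beta_m\le1$. Moreover, $Y(\theta)=\sum_{m\in S}w_m(1-1/x_m)$. Since the draws are independent,
$$
\mathbb E_Se^{Y(\theta)}=\Big(\sum_mp_me^{w_m(1-1/x_m)}\Big)^K\le\prod_m\Big(\frac{1+x_m}2\Big)^{\beta_m}\le1+\sum_m\beta_m\frac{x_m-1}2.\tag{12}
$$
The first inequality uses Lemma 11 and $1+y\le e^y$. The second is the weighted AM–GM inequality. Averaging over $\nu$ gives $\mathbb E_S\mathbb E_\nu e^{Y}\le1$.

**All rounds.** Let $Z_t=\mathbb E_{\nu_1}\exp(\sum_{k\le t}Y_k)$. Then $Z_t/Z_{t-1}=\mathbb E_{\nu_t}e^{Y_t}$, so $\mathbb EZ_T\le1$.

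Write $L=\mathbb E\sum_tf_t(p^t)$ and $L(q)=\mathbb E\sum_tf_t(q)$. We may assume $L(q)\le s^2T$, since otherwise the uniform vector is a better comparator.

Apply Lemma 3 to $q$ with $\epsilon=\alpha/M$ and the family of all nonempty sets, whose height is at most $M-1$. After scaling, $q'=q_{\theta^\circ}$ with $\theta^\circ\in[0,(M-1)\log(M/\alpha)]^M$. The cube $\mathcal U=\theta^\circ+[0,\alpha]^M$ lies in the support of $\nu_1$. Since $1/\alpha\le T$,
$$
-\log\nu_1(\mathcal U)\le2M\log(M/\alpha)\le2\Lambda.
$$
Every $\theta\in\mathcal U$ satisfies $f_t(q_\theta)\le e^\alpha(1+\alpha)f_t(q)\le e^{2\alpha}f_t(q)$.

Restrict the integral defining $Z_T$ to $\mathcal U$. By Jensen's inequality and the unbiasedness of $\hat f_t$,
$$
0\ge\mathbb E\log Z_T\ge-2\Lambda+\eta\big[(1-\alpha)L-e^{2\alpha}L(q)\big].
$$
For $\alpha\le1/2$, we have $e^{2\alpha}/(1-\alpha)\le e^{4\alpha}\le1+13\alpha$. Hence $L-L(q)\le13\alpha s^2T+4\Lambda/\eta$. Finally, the choice of $\alpha$ gives
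$$
\frac{4\Lambda}\eta=8s^2\Lambda\max\Big\{\frac1\alpha,\frac1{K\alpha^2}\Big\}\le8\alpha s^2T.\qquad∎
$$

**Approximate computation.** Condition (11) still holds if $\bar p$ is replaced by a distribution within $\alpha/s$ of it in every coordinate. Suppose this accuracy fails with conditional probability at most $\alpha/(sT)$ per round. The right side of (12) never exceeds $s/\alpha$, so $\mathbb EZ_T\le(1+1/T)^T\le e$. The regret bound grows by at most $2/\eta\le4\alpha s^2T$.

### A.7 Proof of Proposition 8

Let $N=\lfloor M/s\rfloor$ and $\epsilon=(M/(KT))^{1/3}\le1$. In each round, activate one of the $N$ disjoint sets uniformly at random. Draw $a^t_m\sim\mathrm{Bernoulli}(\mu_m)$ independently. In each set, $\lceil s/2\rceil$ clients have $\mu_m=1$. The others are *light*, and their means are drawn once, independently and uniformly, from $\{0,\epsilon^2\}$.

Let $B_I=\sum_{m\in I}\sqrt{\mu_m}\in[s/2,s]$. As $q$ tends to $\sqrt\mu$, its expected loss on $I$ tends to $B_I^2$, and the regret tends to
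$$
\mathbb E\sum_t\sum_{m\in I^t}\frac{(\sqrt{\mu_m}-B_{I^t}p^t_m)^2}{p^t_m}.
$$

Fix a light client $m$ and all the other means. Let $y$ be the expectation of $\sum_tp^t_m$ when $\mu_m=0$, with $p^t_m=0$ in rounds where $m$ is inactive. If $y\ge\epsilon T/(8sN)$, then client $m$ contributes at least $s\epsilon T/(32N)$ when $\mu_m=0$.

Otherwise, when $\mu_m=0$, the expected number of rounds with $p^t_m>\epsilon/(2s)$ is at most $T/(4N)$. Couple this run with the run for $\mu_m=\epsilon^2$. They separate with probability at most $K\epsilon^2y\le M/(8sN)\le1/4$. Since $I^t$ is independent of the past, client $m$ is active in at most $T/(4N)$ rounds after separation, in expectation.

Thus, when $\mu_m=\epsilon^2$, there are on average at least $T/(2N)$ active rounds with $p^t_m\le\epsilon/(2s)$. Each contributes at least $s\epsilon/2$.

In both cases, the contribution averaged over $\mu_m$ is at least $s\epsilon T/(64N)$. There are at least $Ns/3$ light clients, so for some choice of means the supremum of the regret over $q$ is at least $s^2\epsilon T/192$. ∎

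## Appendix B. Useful Lemmas

**Lemma 10.** *Let $F=\sum_\omega C_\omega r_\omega$ and $\ell=\sum_\omega\Delta_\omega r_\omega$, where $C_\omega>0$ and $\Delta_\omega\ge0$. If $q^\circ$ minimizes $F$ on $\mathbb R^M_{++}$, then*
$$
\ell(q^\circ)\le\inf(F+\ell)-F(q^\circ)+\sum_\omega r_\omega(q^\circ)\frac{\Delta_\omega^2}{2C_\omega}.
$$

**Proof.** For any $q$, write $r_\omega(q)=r_\omega(q^\circ)e^{\xi_\omega}$. Stationarity of $q^\circ$ in logarithmic coordinates gives $\sum_\omega C_\omega r_\omega(q^\circ)\xi_\omega=0$. Therefore
$$
F(q)+\ell(q)-F(q^\circ)=\sum_\omega r_\omega(q^\circ)\big[(C_\omega+\Delta_\omega)e^{\xi_\omega}-C_\omega-C_\omega\xi_\omega\big].
$$
The minimum of the bracket over $\xi_\omega\in\mathbb R$ is $C_\omega\log(1+\Delta_\omega/C_\omega)$, which is at least $\Delta_\omega-\Delta_\omega^2/(2C_\omega)$. ∎

**Lemma 11.** *For $x>0$ and $0\le w\le1/2$, we have $e^{w(1-1/x)}\le1+2w\log\frac{1+x}2$.*

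**Proof.** The inequalities $e^{-y}\le1/(1+y)$ for $y>-1$ and $\log y\ge1-1/y$ for $y>0$ give
$$
e^{(1-1/x)/2}\le\frac{2x}{1+x}\le1+\log\frac{1+x}2.
$$
This is the case $w=1/2$. Equality holds at $w=0$, the left side is convex in $w$, and the right side is affine in $w$. ∎
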